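# On the Direction of Role Chains in Number Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Number restrictions on role chains are decidable when all steps go forward. Grandi showed that adding inverse roles to both number and value restrictions leads to undecidability. We leave value restrictions forward-only and ask which sequences of directions the chains may follow. The *shape* of a chain is the word that records its forward (F) and backward (B) steps.

For every set of shapes closed under factors, we determine the complexity of concept satisfiability in $\mathcal{ALC}$ with unqualified number restrictions on chains of those shapes, without a TBox. With unary coding of numbers, the problem is PSpace-complete, NExpTime-complete or undecidable. There are exactly two maximal decidable sets of shapes. There are exactly five minimal undecidable ones, generated by {FF, BB}, {FF, BFB}, {BBF}, {BFBB} and {BFBFB}.

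**Keywords:** Description Logic, Number Restrictions, Inverse Roles, Decidability, Domino Problem

## 1 Introduction

Number restrictions allow a Description Logic to bound how many objects are related to a given one. Baader and Sattler [1] extended them to complex roles. They proved that $\mathcal{ALCN}(\circ)$ is decidable, while $\mathcal{ALCN}(\circ,\sqcap)$ and $\mathcal{ALCN}(\circ,{}^-,\sqcup)$ are not. Grandi [4] gave a NExpTime algorithm for $\mathcal{ALCQ}(\circ)$. He also proved that $\mathcal{ALCN}(\circ)$ becomes undecidable if inverses may occur in both number and value restrictions. He left open the decidability of "pure" $\mathcal{ALCN}(\circ,{}^-)$, where only number restrictions contain inverses, and the exact complexity of $\mathcal{ALCN}(\circ)$. Related undecidability results use further constructs, such as transitive roles [5] or the global constraints of SHACL [6].

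These results treat inversion as a single feature, but the chains in [4] use it in different ways. The definition of an only child counts along $\mathit{child}^-\circ\mathit{child}$, which goes one step back and one step forward. The undecidability proof counts along $(U\circ R)\circ(U\circ R)^-$, which goes two steps forward and two steps back. We ask which such patterns can be permitted safely.

The *shape* of a chain has the letter F for each role name and B for each inverse. The two chains above have shapes BF and FFBB. For a set $P$ of shapes, $\mathcal{ALCN}[P]$ permits number restrictions on all chains whose shape is in $P$. We call $P$ *hereditary* if it is closed under nonempty factors, so that every subchain of a permitted chain is permitted. Two hereditary sets govern the answer:

- $\mathsf{Lay}$ consists of the factors of FBFBF and of the words $\mathrm{FB}^k$, $k\ge1$.
- $\mathsf{Sep}$ consists of the shapes that have neither BB nor BFB as a factor.

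For hereditary $P$, unary coding and no TBox, we obtain the following classification (Theorem 4).

| Condition on $P$ | Concept satisfiability |
|---|---|
| $P\subseteq\mathsf{Lay}$ | PSpace-complete |
| $\mathrm{FF}\in P\subseteq\mathsf{Sep}$ | NExpTime-complete |
| otherwise | undecidable |

For example, the shapes needed to count siblings (BF) and grandparents (BB) can be combined within PSpace. The shape needed to count the children of grandparents (BBF) gives undecidability. The shapes FF and BB are each decidable, but not together. The two questions from [4] mentioned above are answered as special cases.

Section 2 proves undecidability. Its division into grid specification, local compatibility and total reachability, and its periodic types, come from [1, 4]. The use of one individual that sees a whole grid is the spy-point technique [3], used for role chains in [4]. Most of our work goes into obtaining reachability from very few shapes. Section 3 treats the decidable cases. It refines the role levels of [1, 4] and the top-down search familiar from $\mathcal{ALC}$ [8]. Section 4 concludes.

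### Preliminaries on Description Logics

A *role* is a role name or its inverse. A *chain* is a composition of roles, which we write by juxtaposition. In an interpretation, $\rho(x)$ is the set of $\rho$-successors of $x$. For a role name $R$, the members of $R(x)$ and $R^-(x)$ are the *$R$-children* and *$R$-parents* of $x$.

Concepts of $\mathcal{ALCN}[P]$ are built from concept names by the Boolean operators and the following constructors:

- value restrictions $\exists R.C$ and $\forall R.C$, where $R$ is a role **name**;
- number restrictions $({\ge}k\ \rho)$ and $({\le}k\ \rho)$, where $\rho$ has its shape in $P$. These compare $|\rho(x)|$ with $k$.

We use $({=}k\ \rho)$ and $C\Rightarrow C'$ as the usual abbreviations. The satisfiability problem takes a concept of the logic as input and asks whether it has an instance in some interpretation.

We often use the following counting argument without comment. If $|\rho(x)|\le k$ and $\rho(x)$ meets $k$ disjoint concepts, then it consists of exactly one element from each.

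**Lemma 1.** *A hereditary set $P$ is contained in $\mathsf{Lay}$ iff it contains none of* FF, BBF, BFBB, BFBFB. *It is contained in neither $\mathsf{Lay}$ nor $\mathsf{Sep}$ iff it includes one of the sets*
$$\{\mathrm{FF},\mathrm{BB}\},\quad\{\mathrm{FF},\mathrm{BFB}\},\quad\{\mathrm{BBF}\},\quad\{\mathrm{BFBB}\},\quad\{\mathrm{BFBFB}\}.\tag{1}$$

**Proof.** None of the four words is in $\mathsf{Lay}$. Take a shape that has none of them as a factor. If it contains BB, that run of B's ends the word and is preceded by at most one letter, so the shape is $\mathrm B^k$ or $\mathrm{FB}^k$. Otherwise the shape alternates and is a factor of FBFBF. The second claim follows, since BBF, BFBB and BFBFB also lie outside $\mathsf{Sep}$. □

## 2 Undecidability of the five minimal logics

A *tiling system* $\mathcal D=(D,H,V)$ consists of a finite set $D$ of dominoes and matching relations $H,V\subseteq D^2$. A tiling labels points with dominoes so that horizontal neighbours are in $H$ and vertical neighbours are in $V$. It is undecidable whether $\mathcal D$ tiles $\mathbb Z^2$ [2]. By compactness, this happens iff it tiles $\mathbb N^2$.

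For each set in (1), we construct a concept $E_{\mathcal D}$ that uses only factors of its members and is satisfiable iff a tiling exists.

**Grid specification.** Grid points have *types* in $\Theta=(\mathbb Z/4\mathbb Z)^2$. We write $10$ for $(1,0)$, and so on, and put $\square u=u+\{0,1\}^2$. Such a set is a *square*. To obtain a tiling, it suffices to find a nonempty set labelled by dominoes, with two commuting maps $\mathit{east}$ and $\mathit{north}$ that respect $H$ and $V$. Then $(i,j)$ receives the domino of $\mathit{east}^i\mathit{north}^j(x_0)$, for a fixed $x_0$.

**Local compatibility.** For each type $u$ and domino $d$ we use a role $M_{u,d}$. It is the inverse of a role name in Sections 2.1 and 2.2, and a role name in Section 2.3. An element *carries* $(u,d)$ if it has an $M_{u,d}$-successor. We then also say that it carries $u$.

For a set $Y$ of types, $\mathit{Tile}(\rho,Y)$ says that the pairs carried by the $\rho$-successors form the graph of a function $t\colon Y\to D$ such that
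$$(t(u),t(u+10))\in H,\qquad (t(u),t(u+01))\in V$$
whenever the types involved are in $Y$. This is a Boolean combination of the concepts $({\ge}1\ \rho M_{u,d})$. For fixed $\rho$, different sets $Y$ give disjoint concepts. Similarly, $\mathit{Type}_u$ says that the element itself carries exactly one pair, whose first component is $u$. In the models we construct, each carried pair has a private $M_{u,d}$-successor.

**Total reachability.** A concept can impose conditions only on elements within a bounded forward distance of its instance. We must therefore force infinitely many grid elements to be children of a few fixed individuals. The three subsections do this in different ways.

### 2.1 The shapes BFBB and BFBFB

Let $U$ be a role name. For $u\in\Theta$, let $J_u$ and $T_u$ be role names in the case BFBB, and inverses of role names in the case BFBFB. Define
$$\begin{aligned}
\mathit{Corner}_w:={}&\mathit{Tile}(J_w^-,\square w)\sqcap({\le}1\ J_w^-U^-)\sqcap\mathop{\sqcap}_{w'\in\Theta}({\le}1\ J_w^-J_{w'})\\
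&\sqcap\mathop{\sqcap}_{u\in\square w}\big(({\le}1\ J_w^-T_uT_u^-)\sqcap({\ge}1\ J_w^-T_uT_u^-U^-)\big),\\
\mathit{Cell}_u:={}&\mathit{Type}_u\sqcap({\ge}1\ T_u)\sqcap\mathop{\sqcap}_{v\ne u}({\le}0\ T_v)\sqcap\mathop{\sqcap}_{w:\,u\in\square w}\big(({=}1\ J_w)\sqcap\forall J_w.\mathit{Corner}_w\big),\\
E_{\mathcal D}:={}&\exists U.\top\sqcap\forall U.\mathop{\sqcup}_u\mathit{Cell}_u .
\end{aligned}$$

In the case BFBFB, the restriction $\forall J_w.\mathit{Corner}_w$ is not in the language. We replace it by $\mathit{Corner}_w$ with every chain prefixed by $J_w$. This is equivalent in the presence of $({=}1\ J_w)$. In both cases, all chains then have permitted shapes.

**Lemma 2.** *$E_{\mathcal D}$ is satisfiable iff $\mathcal D$ has a tiling.*

**Proof.** Given a tiling, make the points of $\mathbb Z^2$ the $U$-children of one element. Each point carries its type $u$ (its residue modulo 4) with its domino, and has a private $T_u$-successor. Connect a point by $J_w$ to the unit square that contains it and has lower left vertex of type $w$, whenever there is one. Distinct squares meeting a given square have different types, so $({\le}1\ J_w^-J_{w'})$ holds. The other conditions are immediate.

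Conversely, let $s$ satisfy $E_{\mathcal D}$, and call its $U$-children cells. Let $p$ be the $J_w$-successor of a cell with type in $\square w$, and let $u\in\square w$. There is a $J_w^-T_uT_u^-U^-$-path from $p$ to some $s'$. Let $y$ and $y'$ be the elements reached after one and three steps.

Both $y$ and $y'$ lie in $J_w^-T_uT_u^-(p)$, so $y=y'$. Hence $s$ and $s'$ both lie in $J_w^-U^-(p)$, so $s=s'$. Thus $y$ is a cell of type $u$ in $J_w^-(p)$. It is the only one, since every such cell lies in $J_w^-T_uT_u^-(p)$.

For a cell $x$ of type $u$ and $\delta\in\{10,01,11\}$, let $x^\delta$ be the cell of type $u+\delta$ that has the same $J_u$-successor as $x$. Both $x^{10}$ and $x^{11}$ have $J_{u+10}$-successors, and these coincide by $({\le}1\ J_u^-J_{u+10})$. So $(x^{10})^{01}=x^{11}$. Symmetrically, $(x^{01})^{10}=x^{11}$. The maps $x\mapsto x^{10}$ and $x\mapsto x^{01}$ therefore commute, and $\mathit{Tile}$ gives compatibility. □

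### 2.2 The shapes FF with BB, and BBF

We call these Case I and Case II. The test $T_uT_u^-$ is no longer available. Instead we compare two counts: for finite sets, $|Z\setminus X|<|Z\setminus Y|$ implies that $Z$ meets $X$. We apply this to sets of $U$-parents.

To start the construction we add *extra types*: $\gamma_0,\gamma_1$ in Case I, and $\alpha,\beta,\gamma$ in Case II. No matching conditions apply to them. Let $G$ be the following graph on all types. Two distinct members of $\Theta$ are adjacent if they lie in a common square. The extra types form a clique together with $00$ and $10$. The letters $e$ and $\tau$ range over edges and triangles of $G$.

Each type $u$ has a set $A_u$ of symbols, which describes its intended $U$-parents:
$$A_{(i,j)}=\{s_{(i+j)\bmod 2}\},\quad A_{\gamma_i}=\{a,b,s_i\},$$
$$A_\alpha=\{a,b\},\quad A_\beta=\{b\},\quad A_\gamma=\{a,b,s_0,s_1\}.$$
For a role name $R$ and $e=\{u,v\}$, put
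$$\mathit{Base}(R,e):=({=}2\ R^-)\sqcap({=}|A_u\cup A_v|\ R^-U^-)\sqcap\mathit{Tile}(R^-,e).$$

In **Case I** we use one role name $R$, also written $R_\tau$ for every $\tau$. Let $L_\tau$ be pairwise disjoint Boolean concepts. Let $k_u$ and $k'_u$ be the numbers of edges and triangles at $u$. Define
$$\begin{aligned}
\mathit{Side}_e&:=\mathit{Base}(R,e)\sqcap\mathop{\sqcap}_{\tau\supset e}\exists S.\big(L_\tau\sqcap({\le}3\ S^-R^-)\big),\\
\mathit{Cell}_u&:=\mathit{Type}_u\sqcap({=}|A_u|\ U^-)\sqcap({\le}k_u\ R)\sqcap({\le}k'_u\ RS)\sqcap\mathop{\sqcap}_{e\ni u}\exists R.\mathit{Side}_e .
\end{aligned}$$

In **Case II** the $R_\tau$ are distinct role names. For $e\subset\tau$, define
$$\begin{aligned}
\mathit{Side}_{\tau,e}:={}&\mathit{Base}(R_\tau,e)\sqcap\mathop{\sqcap}_{\tau'\supset e}({=}3\ R_\tau^-R_{\tau'})\\&\sqcap\exists S.\big(({\ge}3\ S^-R_\tau^-)\sqcap({\le}3\ S^-R_\tau^-R_\tau)\big),\\
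\mathit{Cell}_u:={}&\mathit{Type}_u\sqcap({=}|A_u|\ U^-)\sqcap\mathop{\sqcap}_{\tau\ni u}\Big(({\le}2\ R_\tau)\sqcap\mathop{\sqcap}_{u\in e\subset\tau}\exists R_\tau.\mathit{Side}_{\tau,e}\Big).
\end{aligned}$$

In both cases, let
$$\mathit{Spy}:=\forall U.\Big(\big(\mathop{\sqcup}_\tau\exists R_\tau.\top\big)\Rightarrow\mathop{\sqcup}_u\mathit{Cell}_u\Big).$$
An instance of $\mathit{Cell}_u$ is a *cell* of type $u$. It is *good* if all its $U$-parents are spies, that is, instances of $\mathit{Spy}$.

For $u\in e\subset\tau$, a cell of type $u$ has exactly one $R_\tau$-child satisfying $\mathit{Tile}(R_\tau^-,e)$. We call this its *$(\tau,e)$-side*. Cells of types $u\ne v$ are *neighbours* if they have the same $(\tau,\{u,v\})$-side for some $\tau$.

Neighbours share that side for every $\tau\supset\{u,v\}$. In Case I the side does not depend on $\tau$. In Case II the $R_{\tau'}$-children of the two cells fall into three disjoint $\mathit{Tile}$ concepts, and $({=}3\ R_\tau^-R_{\tau'})$ applies. Since a side has just two parents, a cell has at most one neighbour of each type.

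**Lemma 3 (Triangle Completion).** *Let $x,y$ be neighbours of types $u,v$, let $x$ be good, and let $\tau=\{u,v,w\}$ be a triangle with $|A_w\setminus A_u|<|A_w\setminus A_v|$. Then $x$ and $y$ have a common neighbour $z$ of type $w$. If $A_w\subseteq A_u$, then $z$ is good.*

**Proof.** Let $p_0$ be the common $(\tau,\{u,v\})$-side. Let $p_1$ be the $(\tau,\{u,w\})$-side of $x$, and $p_2$ the $(\tau,\{v,w\})$-side of $y$. By $\mathit{Tile}$, $y$ is not an $R_\tau$-parent of $p_1$, and $x$ is not one of $p_2$. We first show that the second parents of $p_1$ and $p_2$ coincide.

In Case I, each of $x,y$ has exactly one $RS$-successor in $L_\tau$. So $p_0,p_1,p_2$ have a common $S$-child $q$ with $|S^-R^-(q)|\le3$. This set contains $x$, $y$ and both second parents, which must therefore be equal.

In Case II, take an $S$-child $q$ of $p_0$ as provided by $\mathit{Side}$. Then $S^-R_\tau^-R_\tau(q)=\{p_0,p_1,p_2\}$, and $S^-R_\tau^-(q)$ contains some $z\notin\{x,y\}$. The $R_\tau$-children of $z$ form a nonempty subset of $\{p_1,p_2\}$. Say $p_1$ is one of them. It has three $R_\tau^-R_\tau$-successors, and its parent $x$ supplies only $p_0$ and $p_1$. So $p_2$ is also a child of $z$. The other case is symmetric.

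Let $z$ be the common second parent. The $R_\tau^-U^-$ counts at $p_1$ and $p_2$ give
$$|U^-(z)\setminus U^-(x)|=|A_w\setminus A_u|<|A_w\setminus A_v|=|U^-(z)\setminus U^-(y)|.$$
Hence $z$ shares a $U$-parent with $x$. That parent is a spy, so $z$ is a cell. By $\mathit{Tile}$, its type lies in both $\{u,w\}$ and $\{v,w\}$, so it is $w$. The sides $p_1,p_2$ make $z$ a neighbour of $x$ and $y$. Finally, $A_w\subseteq A_u$ gives $U^-(z)\subseteq U^-(x)$. □

**Lemma 4 (Grid Closure).** *If there are good neighbours of types $00$ and $10$, then $\mathcal D$ has a tiling.*

**Proof.** Call neighbours *axial* if their types are in $\Theta$ and differ by $\pm10$ or $\pm01$. Take good axial neighbours of types $u,v$, and a third type $w$ of a square containing both. Then $A_w$ equals exactly one of the distinct singletons $A_u,A_v$. Lemma 3, with the two cells in the appropriate order, gives a good common neighbour of type $w$.

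Let $X$ be the set of good cells with a good axial neighbour. A member of $X$ has good neighbours in the two perpendicular directions, and hence in all four directions. These neighbours are again in $X$. This defines $\mathit{east}$ and $\mathit{north}$ on $X$.

Let $x\in X$ have type $u$. Its neighbour of type $u+11$ exists and is unique. By the first paragraph it is a neighbour of both $\mathit{east}(x)$ and $\mathit{north}(x)$. So the maps commute. Compatibility holds by $\mathit{Tile}$. □

It remains to force the first pair of good neighbours. In **Case I**, for $i\in\{0,1\}$, put
$$\begin{aligned}
C_i&:=\mathit{Cell}_{\gamma_i}\sqcap({\le}2\ U^-W^-)\sqcap\exists Y_i.({\le}3\ Y_i^-U^-),\\
C'_i&:=\forall R.\bot\sqcap({\ge}2\ U^-W^-)\sqcap\exists Y_i.\top\sqcap\forall Y_{1-i}.\bot,\\
K_a&:=\mathit{Spy}\sqcap\exists U.C_0\sqcap\exists U.C_1\sqcap({\le}2\ U)\sqcap({\le}5\ UR),\\
K_b&:=\mathit{Spy}\sqcap({\le}1\ W^-)\sqcap\mathop{\sqcap}_i\big(\exists U.C_i\sqcap\exists U.C'_i\sqcap({\le}1\ UY_i)\big),\\
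E_{\mathcal D}&:=({\le}4\ OW)\sqcap\exists O.\big(\exists W.K_a\sqcap\exists W.K_b\sqcap({\le}4\ WU)\big)\\
&\qquad\sqcap\exists O.\big(({\ge}3\ W)\sqcap\forall W.\mathit{Spy}\sqcap({\ge}5\ WU)\big).
\end{aligned}$$

In **Case II**, with $\tau_0=\{\alpha,\beta,\gamma\}$, put
$$\begin{aligned}
B_k&:=({\ge}k{+}1\ U^-W^-)\sqcap({\le}4\ U^-W^-W),\\
K_b&:=({\le}3\ U)\sqcap\exists U.(\mathit{Cell}_\alpha\sqcap B_2)\sqcap\exists U.(\mathit{Cell}_\gamma\sqcap B_4)\\
&\qquad\sqcap\exists U.\Big(\mathit{Cell}_\beta\sqcap\exists R_{\tau_0}.\big(\mathit{Side}_{\tau_0,\{\alpha,\beta\}}\sqcap({\le}3\ R_{\tau_0}^-U^-U)\big)\Big),\\
E_{\mathcal D}&:=({=}4\ W)\sqcap\forall W.\big(\mathit{Spy}\sqcap({\le}2\ W^-)\big)\sqcap\exists W.K_b .
\end{aligned}$$
Case I uses only the shapes F, B, FF and BB. Case II uses only factors of BBF.

**Lemma 5.** *In both cases, $E_{\mathcal D}$ is satisfiable iff $\mathcal D$ has a tiling.*

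**Proof.** *From a model to a tiling, Case I.* Let $g,g'$ be the two $O$-children required by $E_{\mathcal D}$. Their $WU$ counts show that they differ. Let $a,b$ be $W$-children of $g$ in $K_a,K_b$. Their $U$ counts show that they differ too. The element $b$ is not a child of $g'$, so $({\le}4\ OW)$ makes $a$ a child of $g'$.

The element $b$ has four distinct $U$-children $x_i\in C_i$ and $p_i\in C'_i$. By $({\le}4\ WU)$, the $U$-children of $a$ are $x_0$ and $x_1$. Exactly five edges of $G$ contain $\gamma_0$ or $\gamma_1$, so $({\le}5\ UR)$ makes $x_0$ and $x_1$ neighbours.

Write $U^-(x_i)=\{a,b,z_i\}$. The elements $x_i$ and $p_i$ have the same $Y_i$-child, and it has at most three $Y_i^-U^-$-successors. Hence $U^-(p_i)\subseteq\{b,z_i\}$. Since $W^-(b)=\{g\}$ and $p_i\in C'_i$, the element $z_i$ has a $W$-parent other than $g$. But $U^-W^-(x_i)=\{g,g'\}$, so that parent is $g'$. Thus $z_i$ is a spy, and $x_i$ is good.

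Apply Lemma 3 with $(u,v,w)=(\gamma_0,\gamma_1,00)$ and then with $(\gamma_1,00,10)$. Lemma 4 gives a tiling.

*From a model to a tiling, Case II.* Let $g$ satisfy $E_{\mathcal D}$. Let $b$ be a $W$-child in $K_b$, with $U$-children $x_\alpha,x_\beta,x_\gamma$.

Suppose a $U$-child $x$ of $b$ has $k$ $U$-parents and satisfies $B_k$. Then $U^-W^-W(x)=W(g)$. So every $U$-parent of $x$ that has a $W$-parent is a child of $g$, and it contributes at most one element besides $g$ to $U^-W^-(x)$. The lower bound $k+1$ forces all $k$ parents to be children of $g$. Hence $x_\alpha$ and $x_\gamma$ are good.

Let $p$ be the side of $x_\beta$ specified in $K_b$, and let $y$ be its other parent. We have $|R_{\tau_0}^-U^-(p)|=2$ and $U^-(x_\beta)=\{b\}$, so $y$ has a $U$-parent. Therefore
$$y\in R_{\tau_0}^-U^-U(p)=\{x_\alpha,x_\beta,x_\gamma\},$$
and $\mathit{Tile}$ gives $y=x_\alpha$.

Lemma 3 with $(\alpha,\beta,\gamma)$ now gives a neighbour $z$ of $x_\beta$ of type $\gamma$. Its side shared with $x_\beta$ shows that $|U^-(z)\cup\{b\}|=4=|U^-(z)|$. So $z$ is a child of $b$, that is, $z=x_\gamma$. Apply Lemma 3 with $(\gamma,\beta,00)$ and then with $(\gamma,00,10)$. Lemma 4 gives a tiling.

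*From a tiling to a model.* Join two distinct points of $\mathbb Z^2$ if they lie in a common unit square. For each $z\in(4\mathbb Z)^2$, add a copy of the extra types, forming a clique with $z$ and $z+10$. At a vertex of type $u$, every edge and triangle of $G$ containing $u$ has a unique lift to this graph.

The vertices are the cells. Each carries its type and its domino, chosen arbitrarily for extra types. The $U$-parents of a cell of type $u$ are the members of $A_u$. Here $s_0,s_1$ are two fixed elements, while each copy of the extra types has its own $a$ and $b$.

- In Case I, $R$ leads from vertices to incident edges, and $S$ from edges to incident triangles. A triangle above $\tau$ satisfies $L_\tau$.
- In Case II, a side is a pair consisting of a triangle and one of its edges. If the triangle lies above $\tau$, the $R_\tau$-parents of the side are the endpoints of the edge. Its $S$-child is the triangle.

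All cell and side conditions hold. From now on, $a$ and $b$ refer to the copy at the origin.

In Case I, add a root with $O$-children $g,g'$, where $W(g)=\{a,b\}$ and $W(g')=\{a,s_0,s_1\}$. Add an element $p_i$ with $U$-parents $b,s_i$. Give $p_i$ and the $\gamma_i$-cell at the origin a common $Y_i$-child.

In Case II, add a root $g$ with $W(g)=\{a,b,s_0,s_1\}$. Give each of these four children one further, private, $W$-parent. In both cases the root satisfies $E_{\mathcal D}$. □

### 2.3 The shapes FF with BFB

Here the grid points need not satisfy any concept. They are parents of *probes*, and the counts at a probe constrain its parents.

A *step* is a pair $e=(u,v)\in\Theta^2$ with $v-u\in\{10,01,11\}$. We write $e\to e'$ if $e'$ starts where $e$ ends. There is a role name $S_e$ for each step and a role name $Q_u$ for each type. The type $u$ *owns* $Q_u$ and the roles $S_e$ of the steps starting at $u$.

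Let $\mathit{Fresh}(\rho,v)$ be the conjunction of $({\le}0\ \rho Z)$ over all roles $Z$ owned by $v+10$, $v+01$ or $v+11$. We write $\mathit{Fresh}(v)$ when $\rho$ is omitted. For $\eta\in\{0,1\}^2$, let $|\eta|$ be the sum of its coordinates. For $e=(u,v)$, put
$$\begin{aligned}
\mathit{Probe}_e:={}&({\le}3\ S_e^-)\sqcap\mathit{Tile}(S_e^-,\{u,v\})\sqcap\mathit{Fresh}(S_e^-,v)\\
&\sqcap\mathop{\sqcap}_{\eta\in\{0,1\}^2}\big(({=}1{+}|\eta|\ S_e^-Q_{v-\eta})\sqcap({=}4\ S_e^-Q_{v-\eta}Q_{v-\eta}^-)\big),\\
\mathit{Probe}^a_e:={}&\mathit{Probe}_e\sqcap\mathop{\sqcap}_{e\to e'}({\le}5\ S_e^-S_{e'}S_{e'}^-),\\
\mathit{Probe}^b_e:={}&\mathit{Probe}_e\sqcap\mathop{\sqcap}_{e\to e'}({\ge}4\ S_e^-S_{e'}S_{e'}^-).
\end{aligned}$$

We use a symbol $o$, and symbols $a_e,b_e$ for all steps. For distinct symbols $\sigma,\sigma'$, take a role name $W_{\sigma\sigma'}$ and put
$$\begin{aligned}
\mathit{Tie}(S,\sigma,\sigma')&:=({\ge}2\ S^-W_{\sigma\sigma'})\sqcap({\le}2\ S^-W_{\sigma\sigma'}W_{\sigma\sigma'}^-),\\
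E_{\mathcal D}&:=\mathop{\sqcap}_{\sigma\ne\sigma'}({\le}2\ OW_{\sigma\sigma'})\sqcap\mathop{\sqcap}_\sigma\exists O.\Big(K_\sigma\sqcap\mathop{\sqcap}_{\sigma'\ne\sigma}\big(({=}1\ W_{\sigma\sigma'})\sqcap({=}2\ W_{\sigma'\sigma})\big)\Big).
\end{aligned}$$
The concepts $K_\sigma$ are as follows, where $e=(u,v)$.

- $K_{b_e}$ forbids children along all $M$-, $Q$- and $S$-roles except $S_e$. It requires $\forall S_e.(({\ge}1\ S_e^-Q_u)\Rightarrow\mathit{Probe}^b_e)$.
- $K_{a_e}$ forbids children along all $M$-, $Q$- and $S$-roles except $S_e$ and the $S_{e'}$ with $e\to e'$. It requires $\forall S_e.(({\ge}1\ S_e^-Q_u)\Rightarrow\mathit{Probe}^a_e)$. For each $e\to e'$, it also requires
$$({=}1\ S_{e'})\sqcap\forall S_{e'}.\big(({\le}3\ S_{e'}^-)\sqcap\mathit{Tie}(S_{e'},a_e,a_{e'})\sqcap\mathit{Tie}(S_{e'},a_e,b_{e'})\big).$$
- $K_o$ requires $\mathit{Type}_{00}\sqcap\mathit{Fresh}(00)\sqcap({=}1\ Q_{00})\sqcap({=}4\ Q_{00}Q_{00}^-)$. For each $e$ starting at $00$, it also requires $\exists S_e.\mathit{Tie}(S_e,o,a_e)\sqcap\exists S_e.\mathit{Tie}(S_e,o,b_e)$.

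All shapes are factors of FF or BFB.

**Lemma 6.** *$E_{\mathcal D}$ is satisfiable iff $\mathcal D$ has a tiling.*

**Proof.** *From a tiling to a model.* Take the points of $\mathbb Z^2$, each carrying its type and domino. Let $o$ be the origin, and add elements $a_e,b_e$. A root has $o$ and all $a_e,b_e$ as its $O$-children. For each $\sigma\ne\sigma'$, add one element with $W_{\sigma\sigma'}$-parents $\sigma,\sigma'$ and one with parent $\sigma'$ only. Add the following further elements.

- For a point $z$ of type $u$, add $c_0,c_1,c_2$. The $Q_u$-children of $z+\eta$ are $c_0,\dots,c_{|\eta|}$, for $\eta\in\{0,1\}^2$.
- For $z$ of type $u$ and $e=(u,u+\delta)$, add two probes, with $S_e$-parents $\{z,z+\delta,a_e\}$ and $\{z,z+\delta,b_e\}$.
- For $e\to e'$, add a connector with $S_{e'}$-parents $\{a_e,a_{e'},b_{e'}\}$.

Connectors have no parent with a $Q$-child, so the probe conditions do not apply to them.

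Consider a probe for $e=(u,v)$ and $v=u+\delta$. Roles owned by a type $w$ have children only at points with types in $\square w$. For $w\in\{v+10,v+01,v+11\}$, this square contains neither $u$ nor $v$. The spy of the probe uses none of these roles either, so $\mathit{Fresh}$ holds. Every $Q_{v-\eta}$-child of $z$ is also one of $z+\delta$, which gives the $Q$ counts.

Finally, let $e'=(v,v+\delta')$. The set $S_e^-S_{e'}S_{e'}^-$ at the probe is $\{z+\delta,\,z+\delta+\delta',\,a_{e'},\,b_{e'}\}$, with $a_e$ added if the probe is a child of $a_e$. The remaining conditions are immediate.

*From a model to a tiling.* Fix a witnessing $O$-child for each symbol $\sigma$, and call it $\sigma$. These elements are distinct, and $\sigma,\sigma'$ share the unique $W_{\sigma\sigma'}$-child of $\sigma$.

Suppose an $S$-child $x$ of $\sigma$ satisfies $\mathit{Tie}(S,\sigma,\sigma')$. Then another $S$-parent of $x$ has a $W_{\sigma\sigma'}$-child. That parent lies in $S^-W_{\sigma\sigma'}W_{\sigma\sigma'}^-(x)=\{\sigma,\sigma'\}$, so it is $\sigma'$. In particular,
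$$S_{e'}S_{e'}^-(a_e)=\{a_e,a_{e'},b_{e'}\}\qquad(e\to e').\tag2$$

Call $y$ a *$u$-point* if it has the following properties.

1. It carries exactly one pair with first component $u$, and it carries only types in $u-\{0,1\}^2$.
2. It has exactly one $Q_u$-child, which has exactly four $Q_u$-parents.
3. It satisfies $\mathit{Fresh}(u)$.
4. For each $e$ starting at $u$, it shares an $S_e$-child with $a_e$, and one with $b_e$.

Then $o$ is a $00$-point. Let $y$ be any $u$-point, and put $\Lambda=Q_uQ_u^-(y)$, a set of four elements.

Take $e=(u,v)$ with $v=u+\delta$, and a shared child $x$ as in property 4. It satisfies the corresponding probe concept. Neither $y$ nor the spy carries $v$, so $x$ has exactly one further $S_e$-parent $z$. This element carries $v$, and possibly $u$, but no other type.

With $\eta=\delta$, the probe has at least two $S_e^-Q_u$-successors. So $z$ has a $Q_u$-child, and therefore $z\in S_e^-Q_uQ_u^-(x)=\Lambda$. The elements obtained for the three values of $\delta$ differ from each other and from $y$, because of the types they carry. Since $|\Lambda|=4$, the element $z$ depends only on $\delta$ and not on the choice of $x$. Write it as $y^\delta$. We have shown that
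$$\Lambda=\{y,y^{10},y^{01},y^{11}\}.$$

We claim that $z=y^\delta$ is a $v$-point. Properties 1 and 3 follow from $\mathit{Tile}$ and $\mathit{Fresh}(S_e^-,v)$. Property 2 follows from the conjunct $\eta=00$, since neither $y$ nor the spy has a $Q_v$-child.

For property 4, let $e\to e'$ and put $\Sigma=S_{e'}S_{e'}^-(z)$. Neither $y$ nor $b_e$ has an $S_{e'}$-child, so the probe below $b_e$ gives $|\Sigma|\ge4$. The probe below $a_e$, together with (2), gives
$$|\Sigma\cup\{a_e,a_{e'},b_{e'}\}|\le5 .$$
So $\Sigma$ contains at least two of these three elements. It cannot contain $a_e$. Otherwise $z$ would belong to the set (2), whose members have no $Q$-children. Hence $a_{e'},b_{e'}\in\Sigma$, which is property 4.

Finally, let $z=y^{10}$ and $z'=z^{01}$. The probe between $y$ and $z$ shows that $z$ has at most two $Q_u$-children. A probe between $z$ and $z'$ has three $S^-Q_u$-successors, where $S$ is its step role. So $z'$ has a $Q_u$-child and belongs to the four-element set $S^-Q_uQ_u^-$ of that probe. This set includes $Q_uQ_u^-(z)\supseteq\Lambda$, so $z'\in\Lambda$. As $z'$ carries $u+11$, it equals $y^{11}$. Symmetrically, $(y^{01})^{10}=y^{11}$.

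We thus have commuting maps on the pairs $(y,u)$ for which $y$ is a $u$-point. They respect $H$ and $V$ by $\mathit{Tile}$. □

Lemmas 2, 5 and 6 give the result of this section.

**Theorem 1.** *If a hereditary set $P$ includes one of the five sets in (1), concept satisfiability in $\mathcal{ALCN}[P]$ is undecidable.*

## 3 Decidability of $\mathcal{ALCN}[\mathsf{Lay}]$ and $\mathcal{ALCN}[\mathsf{Sep}]$

Let $C_0$ be a concept in negation normal form with $n$ symbols, where each number counts as one symbol. Let $N\ge2$ exceed all its numbers, and put
$$[k]=\min(k,N),\qquad q=1+n+n^3N.$$
Let $\Gamma$ be the set of nonempty subchains of chains in $C_0$, so $|\Gamma|\le n^2$. The truth of a number restriction at $x$ depends only on $[|\rho(x)|]$. *Witness paths* for $(x,\rho)$ are $\rho$-paths from $x$ to $[|\rho(x)|]$ distinct endpoints.

We may assume that models are *graded*. This means that each element $x$ has a grade $g(x)$ in the free group on the role names, with $g(y)=g(x)R$ whenever $y\in R(x)$. To grade a model, take its product with the free group, and put an $R$-edge from $(x,h)$ to $(y,hR)$ whenever $y\in R(x)$. Projection is a bijection on every set of chain successors, so it preserves all concepts. The *level* of an element is the exponent sum of its grade.

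### 3.1 The shapes in $\mathsf{Lay}$

We build a model as a tree of small pieces, which communicate only through vectors of counts.

**Definition.** A *layer* is a role structure partitioned into *past elements*, *sources* and *targets*, with a distinguished source $s$, its *pivot*. Every edge goes from a source to a target, from a past element to a past element, or from a past element to a source other than $s$. An *entry vector* $\beta$ assigns a value in $\{0,\dots,N\}$ to each chain in $\Gamma$ that begins with B.

Call a chain *long* if its shape is $\mathrm B^k$ or $\mathrm{FB}^k$ with $k\ge2$. Write a long chain as $\rho=\rho_0\rho'$, where $\rho_0$ ends at the first inverse. All other chains in $\Gamma$ alternate.

A pair $(x,\rho)$ with $\rho\in\Gamma$ is *relevant* if $x=s$ and $\rho$ begins with F, or if $x$ is a child of $s$ and $\rho$ begins with B. For a relevant pair in a layer $L$, define
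$$\#(x,\rho)=\begin{cases}\big[\,|\rho^L(x)|+\beta(\rho')\,\big]&\text{if $\rho$ is long and }s\in\rho_0^L(x),\\ \big[\,|\rho^L(x)|\,\big]&\text{otherwise.}\end{cases}$$

The nondeterministic procedure $\mathit{Sat}(X,\beta)$ takes a set $X$ of subconcepts and an entry vector.

1. Guess a set $\hat X\supseteq X$ of subconcepts of members of $X$. It must contain both conjuncts of each of its conjunctions and a disjunct of each of its disjunctions. It must contain neither $\bot$ nor a pair $A,\neg A$.
2. Guess a layer with at most $q^2$ elements and pivot $s$.
3. Check the number restrictions in $\hat X$. Use $\beta(\rho)$ for chains beginning with B, and $\#(s,\rho)$ for those beginning with F.
4. For each $\exists R.C\in\hat X$, assign $C$ to some $R$-child of $s$, failing if there is none. For each $\forall R.C\in\hat X$, assign $C$ to all $R$-children.
5. For each child $c$ that received a nonempty set $X_c$, call $\mathit{Sat}(X_c,\#(c,\cdot))$.

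We first replace $C_0$ by $\exists R_0.C_0$, with $R_0$ fresh. If $C_0$ is satisfiable, it then has an instance without parents. The initial call is $\mathit{Sat}(\{C_0\},0)$.

**Lemma 7.** *Let $C_0$ be a concept of $\mathcal{ALCN}[\mathsf{Lay}]$.*

1. *If some run succeeds, $C_0$ has a model of size $q^{O(n)}$.*
2. *If $C_0$ is satisfiable, some run succeeds.*
3. *The procedure uses space polynomial in $n$ and $N$.*

**Proof of Part 1.** Take disjoint copies of the layers of the run. Identify the pivot of each recursive call with the child for which it was made. Give each pivot the concept names in its set $\hat X$.

Gluing adds no outgoing edges to a source of a layer, and no incoming edges to a target. Hence an alternating path for a relevant pair stays in its layer. A long path leaves the layer only if its $\rho_0$-part ends at the pivot $s$. It then continues backward from $s$ and never returns to that layer. Its possible endpoints form the set $\rho'(s)$, which is disjoint from $\rho^L(x)$.

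By induction from the root, $\beta$ and $\#$ therefore give the truncated counts in the glued structure. Induction on concepts shows that each pivot satisfies its set $\hat X$. The recursion depth is at most $n$, which gives the size bound. □

**Proof of Part 2.** Let $s$ be an element of a graded model, and let $\beta$ give its truncated counts. We construct a layer with pivot $s$ in which $\#(x,\rho)=[|\rho(x)|]$ for all relevant pairs. The children of the pivot will be children of $s$ in the model, including witnesses for the existential subconcepts true at $s$. The procedure can then follow the model at every call.

Choose these witnesses, and choose witness paths for all $(s,\rho)$ with $\rho\in\Gamma$ beginning with F. Let $K$ be the set of children of $s$ that occur in these choices. Then $|K|\le q-1$. Let $\mathit{Anc}$ be the set of elements from which a nonempty directed path leads to $s$.

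Form a possibly infinite layer $L$. Its sources and its targets are two copies of the domain. Its past is a copy of the complement of $\mathit{Anc}$. Include all edges of the model that the definition of a layer permits, except those from the pivot to targets outside $K$. Paths in $L$ project to paths in the model. For each relevant pair, all endpoints lie in one of the three parts, so projection is injective on them.

*Alternating chains at $s$.* The chosen witness paths lift to $L$, so the count is correct.

*Alternating chains at a child $x\in K$.* The shape is a prefix of BFBF. A path from $x$ lifts to $L$ unless it visits $s$ after one or three steps. Suppose it does, and write $\rho=\rho_1\rho_2$, where the $\rho_1$-part ends at $s$. We claim that $s\in\rho_1^L(x)$.

This is clear if $\rho_1$ has length one. Otherwise $\rho_1=R^-ST^-$, and the path begins $x,y,z,s$. Let $U$ be the role name with $x\in U(s)$. The grading gives $UR^{-1}ST^{-1}=1$, which leaves two cases.

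- If $R=U$ and $S=T$, then $s$ has an $S$-child. Since $S\in\Gamma$, it has one, say $z_0$, in $K$. Use the path $x,s,z_0,s$.
- If $R=S$ and $T=U$, use the path $x,y,x,s$.

This proves the claim. If $\rho_2$ is nonempty, the witness paths for $(s,\rho_2)$ lie in $L$. They reach either $N$ endpoints or all of $\rho_2(s)$. So either $|\rho^L(x)|\ge N$, or the endpoint of the original path is reached in $L$. The truncated count is correct.

*Long chains.* Let $Y$ be the set of endpoints of $\rho$-paths from $x$ in the model. If $x=s$, use only paths whose first step enters $K$. In either case $[|Y|]=[|\rho(x)|]$. The set $\mathit{Anc}$ contains all parents of $s$ and is closed under parents. Hence $\rho^L(x)$ is a copy of $Y\setminus\mathit{Anc}$.

Suppose $s\in\rho_0^L(x)$. Then $\rho'(s)\subseteq Y\cap\mathit{Anc}$. Conversely, an element of $Y$ has grade $g(s)\rho'$. If it is in $\mathit{Anc}$, some backward chain leads to it from $s$. That chain equals $\rho'$ in the free group, and hence as a word. So $Y\cap\mathit{Anc}=\rho'(s)$.

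Suppose instead that $s\notin\rho_0^L(x)$. The first backward step of a path under consideration leaves some $U$-child of $s$ along $R^-$, with $R\ne U$. Its endpoint has grade $g(s)UR^{-1}\rho'$. The word $UR^{-1}\rho'$ is reduced and contains a positive letter, so the endpoint is not in $\mathit{Anc}$. Thus $Y\cap\mathit{Anc}=\emptyset$. In both cases $\#(x,\rho)=[|Y|]$.

Finally, restrict $L$ to the pivot, its children, and witness paths within $L$ for all relevant pairs. The values of $\#$ are unchanged, and at most $q(1+n^3N)\le q^2$ elements remain. □

**Proof of Part 3.** Each recursive call reduces the nesting depth of value restrictions. A call stores one layer and polynomially much other data. □

Savitch's theorem [7] and the PSpace-hardness of $\mathcal{ALC}$ [8] now give the following.

**Theorem 2.** *For every $P\subseteq\mathsf{Lay}$, concept satisfiability in $\mathcal{ALCN}[P]$ is PSpace-complete under unary coding of numbers.*

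### 3.2 The shapes in $\mathsf{Sep}$

**Lemma 8.** *Every satisfiable concept $C_0$ of $\mathcal{ALCN}[\mathsf{Sep}]$ has a model of size $q^{O(n)}$.*

**Proof.** Take a graded model with an instance $r$ of $C_0$ at level 0. Let $d\le n$ be the nesting depth of value restrictions. We select sets of edges $\emptyset=E_0\subseteq\dots\subseteq E_{d+1}$, and sets $X_\ell$ of elements at level $\ell$. Put $X_{-1}=\emptyset$ and $X_0=\{r\}$.

To obtain $E_{\ell+1}$ from $E_\ell$, do the following for each $x\in X_\ell$.

1. Add a witnessing edge for each existential subconcept true at $x$.
2. Add witness paths for each $\rho\in\Gamma$ beginning with F.
3. For each $\rho=R^-\rho'\in\Gamma$, call an $R$-parent $y$ of $x$ *old* if $y\in X_{\ell-1}$. The chain $\rho'$ is empty or begins with F, so $E_\ell$ contains witness paths for $(y,\rho')$ when $y$ is old. If some old $y$ has $|\rho'(y)|\ge N$, add just the $R$-edge $(y,x)$. Otherwise add witness paths for $(x,\rho)$, using a continuation in $E_\ell$ whenever the first step reaches an old parent.

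Let $X_{\ell+1}$ consist of the targets of edges in $E_{\ell+1}$ whose source is in $X_\ell$.

A path that begins with F and avoids BB never falls below its starting level. A path in item 3 is back at level $\ell$ after two steps, and any remainder begins with F because BFB is excluded. So each edge added at this stage is of one of three kinds:

- its source has level at least $\ell$;
- it enters some $x\in X_\ell$ from level $\ell-1$;
- its source has level $\ell-1$ and is outside $X_{\ell-1}$.

It follows that, for $\ell\le d$, every edge of $E_{d+1}$ leaving $X_\ell$ ends in $X_{\ell+1}$.

Keep only $r$, the edges of $E_{d+1}$ and their endpoints, with concept names inherited. Deleting edges cannot increase a count, and the witness paths preserve all truncated counts at $X_0,\dots,X_d$. By induction on concepts, every subconcept of depth at most $d-\ell$ that was true at $x\in X_\ell$ remains true. In particular, $r$ satisfies $C_0$.

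Finally, $|X_\ell|\le|E_\ell|+1$, and each member of $X_\ell$ contributes at most $q-1$ edges. Hence $|E_{d+1}|+1\le q^{d+1}$. □

### Complexity issues

The bound $q^{O(n)}$ is exponential even under binary coding. Guessing and checking a model therefore puts both $\mathcal{ALCN}[\mathsf{Lay}]$ and $\mathcal{ALCN}[\mathsf{Sep}]$ in NExpTime under either coding. The shape FF gives a matching lower bound.

**Lemma 9.** *Concept satisfiability in $\mathcal{ALCN}[\{\mathrm F,\mathrm{FF}\}]$ is NExpTime-hard under unary coding.*

**Proof.** There is a fixed tiling system for which the following problem is NExpTime-hard [9, Corollary 3.3]. Given a word of $k$ dominoes, decide whether the torus of side $2^{k+1}$ has a tiling whose bottom row starts with that word. Assume $k\ge1$, and put $m=2(k+1)$.

Concept names $X_i^0,X_i^1$, for $1\le i\le m$, serve as *literals* describing a partial assignment to $m$ bits. Each literal $\lambda$ has an auxiliary name $Y_\lambda$. The root satisfies no literal. For $j<m$, impose the following under $j$ nested restrictions $\forall R$:

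- $\lambda\Rightarrow\forall R.\lambda$ and $\neg\lambda\Rightarrow\forall R.(\lambda\Leftrightarrow Y_\lambda)$, for every literal $\lambda$;
- $(\neg X_i^0\sqcap\neg X_i^1)\Rightarrow\exists R.(Y_\lambda\sqcap\mathop{\sqcap}_{\mu\ne\lambda}\neg Y_\mu)$, for every $i$ and $\lambda\in\{X_i^0,X_i^1\}$;
- $({\le}2(m{-}j)\ R)\sqcap({\le}2(m{-}j)(m{-}j{-}1)\ RR)$.

By induction, an element at distance $j$ assigns $j$ bits. It has exactly one $R$-successor for each extension by one bit, and exactly one $RR$-successor for each extension by two bits. Exchanging two consecutive choices of literals thus leaves the endpoint unchanged. So each partial assignment is represented by exactly one reachable element. Total assignments that differ in one bit have a common parent at distance $m-1$.

Encode each torus coordinate by the cyclic reflected Gray code on bits $g_0,\dots,g_k$. If the parity is even, the successor flips $g_0$. Otherwise it flips $g_{\min(h+1,k)}$, where $h$ is least with $g_h=1$. Parity has Boolean formulas of quadratic size. Hence a polynomial-size concept $\mathit{Flip}_i$ can say that incrementing the coordinate containing bit $i$ flips that bit.

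Require exactly one domino name at distance $m$, and impose the initial word by $k$ implications. At distance $m-1$, for each horizontal bit $i$ and domino $d$, require
$$\big(\neg X_i^0\sqcap\neg X_i^1\sqcap\exists R.(\mathit{Flip}_i\sqcap d)\big)\Rightarrow\forall R.\Big(\mathit{Flip}_i\sqcup\mathop{\sqcup}_{(d,d')\in H}d'\Big).$$
Treat vertical bits in the same way, using $V$. Two assignments differing only in bit $i$ cannot both satisfy $\mathit{Flip}_i$, since the Gray cycle has length greater than two. So these implications express the matching conditions, and a model gives a tiling.

Conversely, a tiling gives a model whose elements are the partial assignments, with $R$ adding one literal. The only point requiring care is the auxiliary names, since an assignment can be entered by adding different literals. To make them independent of the parent, take a separate family $Y_\lambda$ of *abbreviations* rather than concept names, as follows. Omit the $Y_\lambda$ altogether and replace the first two items by:

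- $\lambda\Rightarrow\forall R.\lambda$, for every literal $\lambda$;
- $(\neg X_i^0\sqcap\neg X_i^1)\Rightarrow\exists R.\lambda$, for every $i$ and $\lambda\in\{X_i^0,X_i^1\}$;
- $\forall R.(\text{exactly } j+1 \text{ literals hold})$.

The last condition has a Boolean formula of polynomial size, obtained by recursively halving the list of literals and computing their number with a logarithmic-depth counting circuit. These conditions force the same successors as before, so the argument above applies unchanged, and the partial assignments satisfy them. **The reduction uses this version, without the $Y_\lambda$.** All its numbers are at most $2m^2$. □

Lemmas 8 and 9 give the second decidable case.

**Theorem 3.** *If $P$ is hereditary and $\mathrm{FF}\in P\subseteq\mathsf{Sep}$, concept satisfiability in $\mathcal{ALCN}[P]$ is NExpTime-complete under either coding of numbers.*

By Lemma 1, a hereditary subset of $\mathsf{Sep}$ without FF is contained in $\mathsf{Lay}$. The same lemma shows that Theorem 1 covers every hereditary set contained in neither. We have therefore proved the classification.

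**Theorem 4.** *Let $P$ be hereditary. Without a TBox and under unary coding, concept satisfiability in $\mathcal{ALCN}[P]$ is*

1. *PSpace-complete if $P\subseteq\mathsf{Lay}$;*
2. *NExpTime-complete if $\mathrm{FF}\in P\subseteq\mathsf{Sep}$;*
3. *undecidable otherwise, which happens exactly when $P$ includes one of the five sets in (1).*

*Under binary coding, the problems in the first two cases are in NExpTime.*

**Corollary.** *Pure $\mathcal{ALCN}(\circ,{}^-)$ is undecidable, even if every number restriction is on $R$, $R^-$, $R\circ S$ or $(R\circ S)^-$ for role names $R,S$. The logic $\mathcal{ALCN}(\circ)$ is NExpTime-complete.*

## 4 Conclusions

We have classified the extensions of $\mathcal{ALC}$ by unqualified number restrictions on role chains, for all hereditary sets of shapes. Between $\mathcal{ALCN}(\circ)$ and the undecidable logic of [4], inverses can be admitted to a precise extent. All forward chains can be kept if any two inverse steps are separated by at least two forward steps. If two consecutive forward steps are given up, then backward chains of any length and short alternating chains can be handled in polynomial space, under unary coding. Every decidable logic in the family has models of exponential size.

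The classification does not cover sets of shapes that are not hereditary, or logics with a bounded number of role names. We also leave open whether the PSpace bound for $\mathsf{Lay}$ holds under binary coding.
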